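# Sharp and Instance-Optimal Guarantees for Online Collaborative Filtering on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that learns about items only by displaying them must divide each user's attention between new items and items known to be good. Banerjee, Sanghavi and Shakkottai studied this problem with arbitrary item values, users in random order, and an access graph restricting who may see what. With $r$ recommendations per user and a graph of makespan $d$, they guarantee every user a fraction $\min\{r/(8d),1/4\}$ of her optimal reward.

We improve this guarantee for every $r$ and $d$ and prove matching converses. The best guarantee in terms of $r$ and $d$ is exactly $1/(4d)$ when $r=1$. It is asymptotic to $r^2/(2(r+1)d)$ when $r/d\to0$, and it tends to $1/2$ when $r/d\to\infty$. We then go beyond the worst graph: a polynomial-time algorithm comes within a factor $1-1/r-o(1)$ of the best online algorithm *on every individual graph*, as $r/d\to0$. Finally, for Poisson arrivals and a fixed item lifetime, we obtain a long-run guarantee of order $\min\{1,r/d\}$.

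## 1. Introduction

News feeds and curation sites receive more content than their readers can inspect. When one item says nothing about the next, the only way to assess an item is to spend a recommendation on it. The reader who receives that recommendation bears the cost, and later readers with access to the item benefit. How well can every reader be served under these conditions?

Banerjee, Sanghavi and Shakkottai (2016), henceforth BSS, posed this question on a bipartite access graph $G$. They measure an algorithm by its *competitive ratio*: the smallest fraction of her optimal reward that any user receives in expectation, over all item values. Their main theorem gives the ratio

$$\min\left\{\frac{r}{8d^*(G)},\ \frac14\right\},\tag{1}$$

where the *makespan* $d^*(G)$ is the smallest maximum load in an assignment of items to neighboring users. Their converse, for complete bipartite graphs, is about $r/(2d^*(G))$.

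Two questions remain. What is the best guarantee in terms of $r$ and $d^*(G)$? And since the platform knows its graph, can it efficiently attain the best guarantee *for that graph*? Our answers rest on three observations.

- *Timing matters.* Early users have little to exploit, so they should explore more than late users.
- *Unknown scale has a price.* An algorithm cannot tell whether it has already found the best item. In the worst case this costs a factor $r/(r+1)$.
- *Exploration need not react to feedback.* When $1\ll r\ll d^*(G)$, a policy that explores using only the graph and the arrivals so far is asymptotically optimal on every graph.

### 1.1. Summary of Our Contributions

Let $\gamma^*(G,r)$ be the optimal competitive ratio on $G$. Let $\Gamma(r,d)$ be its infimum over graphs of makespan at most $d$.

1. *Sharp worst-case guarantees.* A two-phase algorithm strictly improves (1) for all $r$ and $d$ (Theorem 1). Together with new converses (Theorem 5), this gives the following values.

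| Regime | BSS guarantee | BSS converse | $\Gamma(r,d)$, this paper |
|---|---|---|---|
| $r=1$ | $1/(8d)$ | $1/(2d)$ | exactly $1/(4d)$ |
| $r/d\to0$ | $r/(8d)$ | $r/(2d)$ | $(1-o(1))\,\dfrac{r^2}{2(r+1)d}$ |
| $r/d\to\infty$ | $1/4$ | none | $1/2-o(1)$ |

2. *Optimality on each graph.* The makespan determines $\gamma^*(G,r)$ up to a constant on every graph (Theorem 4), so only constant factors can be gained over (1). A water-filling algorithm gains essentially all of them: its ratio is at least $(1-1/r-o(1))\,\gamma^*(G,r)$ as $r/d^*(G)\to0$, uniformly in $G$ (Theorem 2).

3. *The infinite-horizon setting.* For fixed lifetimes and visits late in time, we replace the BSS parameter $Z_{\max}(G)$ by the makespan, which can be smaller by a factor linear in the size of the graph (Theorem 3).

## 2. The Finite-Population Setting

### 2.1. System Model

The model is that of BSS.

**Access graph:** A bipartite graph $G=(N_U,N_I,E)$ joins $n_U$ users to $n_I$ items, and no item is isolated. We write $\mathcal N(\cdot)$ for neighborhoods. Users arrive once each, in uniformly random order. The notation $v\preceq u$ means that $v=u$ or that $v$ arrives before $u$.

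**Item exploration:** Item $i$ has an unknown value $V(i)\ge0$. An online algorithm knows $G$ and may randomize. It sees the identity of the arriving user $u$, shows her at most $r$ distinct items of $\mathcal N(u)$, and then learns their values. If exactly $r$ items are required, our algorithms can fill the spare slots arbitrarily and ignore the resulting feedback.

**Objective:** Let $R^{\mathcal A}(u)$ be the total value that algorithm $\mathcal A$ shows to $u$. Let $I^*(u)$ consist of her $r$ best neighbors, or all of them if there are fewer, and let $R^*(u)$ be their total value. Ties are always broken by a fixed order. With $0/0=1$, define

$$\gamma^{\mathcal A}(G,r)=\inf_V\min_u\frac{\mathbb E[R^{\mathcal A}(u)]}{R^*(u)},\qquad \gamma^*(G,r)=\sup_{\mathcal A}\gamma^{\mathcal A}(G,r).$$

The supremum places no restriction on running time.

**Makespan:** A *semi-matching* is a partition of $N_I$ into sets $M(u)\subseteq\mathcal N(u)$. We call $u$ the *owner* of the items in $M(u)$. The makespan $d^*(G)$ is the least possible value of $\max_u|M(u)|$, and an optimal partition can be found by maximum flow. By Hall's theorem,

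$$d^*(G)=\lceil\rho(G)\rceil,\qquad\text{where }\ \rho(G)=\max_{\emptyset\ne S\subseteq N_I}\frac{|S|}{|\mathcal N(S)|}.$$

### 2.2. Exploration in Two Phases

Our first algorithm keeps the balanced partition of BSS. It changes the division of slots between exploration and exploitation.

**Algorithm 1 (TPExp).** The parameters are integers $d\ge d^*(G)$ and $1\le k\le r$ with $r-k\le d$, and a threshold $\theta\in(0,1)$.

1. Compute a semi-matching with loads at most $d$. Pad each $M(u)$ to size $d$ with dummy items, which stand for empty slots.
2. Draw $n_U$ independent uniform numbers in $[0,1]$. The $j$th user to arrive receives the $j$th smallest as her *stamp*. She is *early* if it is at most $\theta$, and *late* otherwise.
3. When $u$ arrives, put $a=\min\{r,d\}$ if she is early and $a=r-k$ if she is late.
   - **Exploration:** show a uniformly random $a$-subset of $M(u)$.
   - **Exploitation:** show her $r-a$ best neighbors among those explored by earlier users.

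**Theorem 1.** *Let $d\ge d^*(G)$.*

*(a) With $k=r$ and $\theta=\max\{1/2,\ r/(r+d)\}$,*

$$\gamma^{\mathrm{TPExp}}(G,r)\ge\min\left\{\frac r{4d},\ \frac r{2(r+d)}\right\}.$$

*(b) If $r\le d$, then with $k=\lceil r\sqrt{r/d}\,\rceil$ and $\theta=k/(r+k)$,*

$$\gamma^{\mathrm{TPExp}}(G,r)\ge\frac{r^2}{2(r+1)d}\left(1+\sqrt{r/d}\right)^{-2}.$$

**Remarks:**

- Part (a) doubles (1) for $r\le d$ and exceeds $1/4$ for $r>d$. Part (b) improves (1) by a factor approaching $4$ when $1\ll r\ll d$.
- If $d\ge r^3$, part (b) uses just one exploitation slot, opened after about a fraction $1/(r+1)$ of the users have arrived.

*Proof outline.* We compute the probability that an item of $I^*(u)$ is explored before $u$ arrives and that $u$ is late. Given this event, the expected number of other explored items of $I^*(u)$ is at most $r^2/d$, so few exploitation slots are needed. See Section 7.2.

### 2.3. Exploration via Weighted Water-Filling

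No function of $r$ and $d^*(G)$ gives the right constant on all graphs. If every user has $d\ge r$ private items, the optimal ratio is $r/d$. On large complete bipartite graphs with the same makespan, it is less than half of this. Our second algorithm therefore adapts to the graph and to the set of users still to come.

**Definition 1.** Given an arrival order, a *schedule with budget $b$* is a vector $y\in\mathbb R_+^E$ with $\sum_i y_{vi}\le b$ for every user $v$. Its *coverage* of the edge $(u,i)$ is

$$x_{ui}=\sum_{v\in\mathcal N(i),\ v\preceq u}y_{vi}.$$

**Definition 2 (Water-filling).** Fix positive edge weights $w$, a budget $b$ and a cap $\kappa>0$. Put $H(x)=x-x^2/(2\kappa)$. When $v$ arrives, let $x^-_{vi}$ be the total allocated to $i$ by earlier users, and let

$$W_{vi}=\sum_{u\in\mathcal N(i),\ u\succeq v}w_{ui}.$$

Choose $(y_{vi})_{i\in\mathcal N(v)}\ge0$ with sum at most $b$ to maximize $\sum_iW_{vi}H(x^-_{vi}+y_{vi})$.

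This rule is online, because $W_{vi}$ depends only on which users have already arrived. Since $H$ is strictly decreasing beyond $\kappa$, coverage never exceeds $\kappa$. The maximizer is $y_{vi}=(\kappa(1-\nu/W_{vi})-x^-_{vi})^+$, where $\nu\ge0$ is the smallest number for which the budget is respected. It can be found by sorting.

We turn schedules into recommendations by *dependent rounding* (Srinivasan 2001; Gandhi et al. 2006). Given $y\in[0,1]^m$, this procedure outputs in linear time a random set $S$ such that

$$|S|\le\Big\lceil\sum_iy_i\Big\rceil,\qquad \mathbb P(i\in S)=y_i,\qquad \mathbb P(i,j\in S)\le y_iy_j\quad(i\ne j).\tag{2}$$

**Algorithm 2 (WFExp).** Given $\epsilon$, set

$$k=\lceil\epsilon r\rceil,\qquad b=r-k,\qquad\kappa=\epsilon^2,\qquad T=\left\lceil\frac{4d^*(G)\ln|E|}{\epsilon r}\right\rceil.$$

1. For $j=1,\dots,T$, let $w^j$ be the probability vector on $E$ with $w^j_e\propto\exp(-\sum_{l<j}x^l_e)$. Simulate water-filling with weights $w^j$ on a fresh random order, and call its coverage $x^j$.
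2. Choose $w$ uniformly from $w^1,\dots,w^T$.
3. When a real user $v$ arrives, compute $(y_{vi})_i$ by water-filling with weights $w$.
   - **Exploration:** round this vector by (2), with fresh randomness, and show the resulting set $S_v$.
   - **Exploitation:** show her $k$ best neighbors among those explored by earlier users.

An item selected in both steps is shown once. Preprocessing takes $O(T|E|\log|E|)$ arithmetic operations and uses no item values.

**Theorem 2.** *Let $0<\epsilon\le1/8$. For every $r$ and every graph with $d^*(G)\ge2r\exp\big(30\epsilon^{-2}\ln^2(1/\epsilon)\big)$,*

$$\gamma^{\mathrm{WFExp}}(G,r)\ge\left(1-\frac1r-7\epsilon\right)\gamma^*(G,r).$$

**Remarks:**

- The benchmark may use numerical values, adapt its exploration to them, and take unlimited time. WFExp uses values only to rank explored items.
- The threshold on $d^*(G)/r$ is very large, so the theorem is asymptotic in nature. The threshold does not depend on the size, degrees or structure of the graph.

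*Proof outline.* Any online algorithm yields a schedule whose expected coverage of each edge is at least its competitive ratio. That coverage may be concentrated on rare arrival orders. We average over small perturbations of the order and use hypercontractivity to spread it out. Water-filling nearly matches any schedule with uniformly small coverage, and Step 1 converts this weighted guarantee into one for every edge. See Section 7.3.

## 3. The Infinite-Horizon Setting

### 3.1. System Model

The graph now joins users to item *classes*, and $d^*(G)$ is defined with classes in place of items. The system starts empty. Each user visits, and each class produces items, according to independent rate-one Poisson processes. An item is *live* for time $\tau$ after it appears. The $j$th item of class $c$ has a value $V_c(j)>0$ fixed in advance.

For a visit, let $R^{\mathcal A}$ be the reward earned and $R^*$ the total value of the $r$ best live neighboring items. Write $\mathbb E_{u,t}$ for expectation given a visit by $u$ at time $t$. This conditioning leaves the law of the history before $t$ unchanged. The *long-run competitive ratio* is

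$$\gamma^{\mathcal A}_\infty(G,r)=\liminf_{t\to\infty}\ \inf_V\ \min_u\ \mathbb E_{u,t}\left[R^{\mathcal A}/R^*\right].$$

### 3.2. Newest-Item Exploration by Owners

We combine two ideas of BSS: balanced partitions and a preference for recent items.

**Algorithm 3 (NIExp).** Let $d=d^*(G)$. Compute an optimal semi-matching of the classes and pad every $M(v)$ to size $d$. At each visit of $v$, toss a fair coin.

- **Exploration (heads):** select $\min\{r,d\}$ classes of $M(v)$ uniformly without replacement, and show the newest live item of each, if there is one.
- **Exploitation (tails):** show the $r$ best explored live neighboring items.

**Theorem 3.** *For every graph $G$ and lifetime $\tau>0$,*

$$\gamma^{\mathrm{NIExp}}_\infty(G,r)\ge\frac{\tau}{15(1+\tau)}\min\left\{1,\frac r{d^*(G)}\right\}.$$

**Remarks:**

- The BSS guarantee here is $r/(4(5Z_{\max}+2))$, where $Z_{\max}=\max_u\sum_{c\in\mathcal N(u)}|\mathcal N(c)|^{-1}$. Splitting each class equally among its neighbors shows that $d^*\le\lceil Z_{\max}\rceil$. The graph in Theorem 5(b) has $d^*=1$ and $Z_{\max}=n/2$.
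- The BSS bound also covers the start-up period and does not depend on $\tau$. Theorem 3 does not supersede it for early visits or very short lifetimes.

*Proof outline.* An item is explored if its class is selected before the next item of that class appears. The danger is that valuable items might lie mostly in crowded classes. A subadditivity argument rules this out at late times. See Section 7.4.

## 4. Converse Results

All results in this section concern the finite-population setting and are proved in the Appendix. The first applies to every graph.

**Theorem 4.** *For all $G$ and $r$, we have $\gamma^*(G,r)\le r/\rho(G)$. Consequently,*

$$\frac14\min\left\{1,\frac r{d^*(G)}\right\}\le\gamma^*(G,r)\le2\min\left\{1,\frac r{d^*(G)}\right\}.$$

The next result supplies graphs on which Theorem 1 is sharp.

**Theorem 5.** *(a) For the complete bipartite graph with $n$ users and $N$ items,*

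$$\gamma^*(K_{n,N},r)\le\frac{r^2}{2(r+1)}\cdot\frac nN+\frac1n+\frac1N.$$

*(b) Let $G_n$ have users $u,v_1,\dots,v_n$ and items $1,\dots,n$, with $\mathcal N(i)=\{u,v_i\}$. Then $d^*(G_n)=1$ and $\gamma^*(G_n,r)\le1/2+r/n$.*

Taking $N=dn$, letting $n\to\infty$ and applying Theorem 1 gives the table in Section 1.1.

**Corollary 1.** *For every $d$, we have $\Gamma(1,d)=1/(4d)$. Moreover,*

$$\left(1+\sqrt{r/d}\right)^{-2}\le\frac{\Gamma(r,d)}{r^2/(2(r+1)d)}\le1\quad(r\le d),\qquad\quad\frac r{2(r+d)}\le\Gamma(r,d)\le\frac12\quad(r\ge d).$$

## 5. Discussion and Extensions

**Personalized rewards.** In Algorithms 1 and 2, exploration ignores values, and the analysis of exploitation treats one user at a time. Both guarantees therefore hold for nonnegative rewards $V(u,i)$, provided the platform can identify each user's best explored items. The benchmark in Theorem 2 remains the optimum $\gamma^*(G,r)$ for common values.

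**What remains open.** When $r\ge2$ is comparable to $d$, our bounds determine $\Gamma(r,d)$ only within a factor of two. We also do not know whether a polynomial-time algorithm can avoid the loss $1/r$ in Theorem 2.

## 6. Related Work

**Recommendation on access graphs:** The models, the balanced partition and the use of complete bipartite graphs for converses are due to BSS. We quote their bounds from the arXiv version and know of no later improvement. Their converse uses binary values, for which an algorithm recognizes a best item on seeing it. Lemma 1 below adapts their hidden-item argument to arbitrary graphs. Other work on online collaborative filtering, such as Pal et al. (2023) and Karzand and Bresler (2025), bounds regret under latent structure and does not address arbitrary values.

**Secretary problems:** Random time stamps and threshold rules are standard in this area. The uniform–Pareto prior in Theorem 5(a) comes from the game of googol; see Ferguson (1989), who builds on work of Stewart and Samuels. Gravin, Sun and Tang (2022) study more generally when numerical values are no more useful than comparisons.

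**Online allocation:** Water-filling goes back to Kalyanasundaram and Pruhs (2000), and Devanur and Jain (2012) treat concave returns. Step 1 of WFExp is the multiplicative-weights method of Freund and Schapire (1999). Papadimitriou et al. (2021) study efficient approximation of the best online policy in stochastic matching. The step that makes these tools applicable here is the smoothing in Lemma 2.

## 7. Proofs of Competitive-Ratio Guarantees

### 7.1. A Preliminary Lemma

**Lemma 1.** *Let $\mathcal A$ have competitive ratio $\gamma$. Run it with $V\equiv0$, and let $F_i$ be the first user shown item $i$, if there is one. Then $\mathbb P(F_i\preceq u)\ge\gamma$ for every edge $(u,i)$.*

Events involving $F_i$ are understood to include its existence.

*Proof.* Give $i$ value one and all other items value zero. Then $u$ must be shown $i$ with probability at least $\gamma$. With the same arrival order and random seed, this run makes the same recommendations as the all-zero run, up to and including the first display of $i$. ∎

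### 7.2. Performance Analysis: TPExp

*Proof of Theorem 1.* Since the arrival order is uniform, the users' stamps are independent and uniform on $[0,1]$.

Fix $u$. Only its owner explores an item, so the items that $u$ explores are disjoint from those she exploits. Suppose that $X\ge1$ members of $I^*(u)$ were explored before her arrival and that she has $j$ exploitation slots. These slots earn at least a fraction $\min\{1,j/X\}$ of the total value of those members.

Give each such member *credit* $\min\{1,j/X\}$. Give credit one to each member of $I^*(u)$ that $u$ explores herself, and credit zero to the rest. Her reward is at least the credit-weighted value of $I^*(u)$. It thus suffices to bound the expected credit of each $i\in I^*(u)$.

*Part (a), $r\le d$.* Here $\theta=1/2$. If $u$ owns $i$, the expected credit is $r/(2d)$. Otherwise, with probability $r/(4d)$ the owner is early, the owner explores $i$, and $u$ is late. On this event the credit is one.

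*Part (a), $r>d$.* Here $\theta=r/(r+d)$, and early users explore everything they own. If $u$ owns $i$, the expected credit is $\theta$. Otherwise, the credit is one when the owner is early and $u$ is late. It is at least $1-d/r$ when both are early and the owner comes first. Its expectation is therefore at least

$$\theta(1-\theta)+\left(1-\frac dr\right)\frac{\theta^2}2=\frac r{2(r+d)}.$$

*Part (b).* Put $p=r^2/(2(r+k)d)$. If $u$ owns $i$, the expected credit is

$$\frac{r\theta+(r-k)(1-\theta)}d=2p.$$

Otherwise, let $A$ be the event that $u$ is late and $i$ was explored before her arrival. Distinguishing an early owner from a late one,

$$\mathbb P(A)=\frac rd\,\theta(1-\theta)+\frac{r-k}d\cdot\frac{(1-\theta)^2}2=p.$$

Let $Y$ count the other members of $I^*(u)$ explored before $u$. Condition on all stamps and on the selection of $i$ by its owner. An item with a different owner is selected with probability at most $r/d$. An item with the same owner, who explores $a\le r$ items, is selected with probability $(a-1)/(d-1)\le r/d$. Hence $\mathbb E[Y\mid A]\le r^2/d$.

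On $A$, the credit is $\min\{1,k/(1+Y)\}\ge k/(k+Y)$. By Jensen's inequality, the expected credit is at least

$$\frac{r^2}{2(r+k)d}\left(1+\frac{r^2}{kd}\right)^{-1}.$$

The choice of $k$ gives $r+k\le(r+1)(1+\sqrt{r/d})$ and $r^2/(kd)\le\sqrt{r/d}$, which proves (b). ∎

### 7.3. Performance Analysis: WFExp

We use Gaussian hypercontractivity (Nelson 1973) in the following form. Let $g'$ and $z$ be independent standard Gaussian vectors, let $0<\beta<1$, and put $g=\beta g'+\sqrt{1-\beta^2}\,z$. Then for every bounded measurable $f$,

$$\big\|\mathbb E[f(g')\mid g]\big\|_2\le\|f(g')\|_{1+\beta^2}.\tag{3}$$

The schedule in the next lemma serves only for comparison and need not be computable online.

**Lemma 2 (Smoothing).** *Let $0<\epsilon\le1/8$. Suppose an online algorithm has competitive ratio $\gamma\le\exp(-30\epsilon^{-2}\ln^2(1/\epsilon))$. Then a uniformly random order can be coupled with a schedule of budget $(1+\epsilon)r$ whose coverage $x^*$ satisfies, for every edge $e$,*

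$$x^*_e\le\epsilon^3\ \text{ almost surely},\qquad\mathbb E[x^*_e]\ge(1-2\epsilon)\gamma.$$

*Proof.* Assume $\gamma>0$. Put

$$L=\sqrt{2\ln(1/\epsilon)}\ge2,\qquad\sigma=\epsilon/L,\qquad\beta=(1+\sigma^2)^{-1/2}.$$

Let $g'$ and $z$ be independent standard Gaussian vectors indexed by users, and let $g=\beta(g'+\sigma z)$. Sorting $g$ gives the *real* order, and sorting $g'$ gives a *virtual* order. Both are uniform. Run the algorithm on the virtual order with $V\equiv0$ and an independent seed, and define $F_i$ as in Lemma 1.

*Step 1: the schedule.* Let $m^0_{vi}=\mathbb P(F_i=v,\ g'_v>L)$. A user sees at most $r$ items, and $\mathbb P(g'_v>L)\le\frac12e^{-L^2/2}=\epsilon/2$. Hence $\sum_im^0_{vi}\le\epsilon r/2$.

For each $i$, scale these numbers down if necessary to obtain $m_{vi}\le m^0_{vi}$ with

$$m_i:=\sum_vm_{vi}=\min\Big\{\gamma,\ \sum_vm^0_{vi}\Big\}.$$

Define

$$\tilde y_{vi}=\mathbb P(F_i=v,\ g'_v\le L\mid g)+2m_{vi}.$$

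This schedule has budget $(1+\epsilon)r$. Let $\tilde x$ be its coverage in the real order.

Fix an edge $(u,i)$ and let $B=\{g'_{F_i}\le\min(g'_u,L)\}$. Lemma 1 gives $\mathbb P(B)\ge\gamma-m_i$. Choose $\lambda\in[0,1]$ with $\lambda\mathbb P(B)=\gamma-m_i$. Then $\tilde x_{ui}\ge X:=X_1+X_2$, where

$$X_1=\lambda\,\mathbb P(B,\ g_{F_i}\le g_u\mid g),\qquad X_2=2\sum_{v\in\mathcal N(i):\ g_v\le g_u}m_{vi}.$$

*Step 2: the mean.* We claim that $\mathbb P(g_{F_i}>g_u\mid B)\le\epsilon$. The case $F_i=u$ contributes nothing, so suppose $F_i=v\ne u$.

Condition on the seed and on the identities and $g'$-coordinates of the virtual arrivals up to and including $v$. Because the algorithm is online, this information determines the event $B\cap\{F_i=v\}$. On that event, $g'_u$ is a standard Gaussian conditioned to exceed $a:=g'_v\le L$.

Its conditional density is at most $L+1$. To see this, let $\xi$ be a standard Gaussian with density $\varphi$. For $a\le0$, the conditional density is at most $2\varphi(0)<1$. For $a>0$, it is at most $\varphi(a)/\mathbb P(\xi>a)=\mathbb E[\xi\mid\xi>a]\le a+1$, since the conditional overshoot $\xi-a$ is stochastically smaller than $|\xi|$.

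The event $g_v>g_u$ requires $0<g'_u-a<\sigma(z_v-z_u)$. Its conditional probability is thus at most

$$(L+1)\,\sigma\,\mathbb E(z_v-z_u)^+=\frac{(L+1)\sigma}{\sqrt\pi}\le\epsilon.$$

This proves the claim. Also $\mathbb P(g_v\le g_u)\ge1/2$ for every $v$. Therefore

$$\mathbb E X\ge(1-\epsilon)(\gamma-m_i)+m_i\ge(1-\epsilon)\gamma.\tag{4}$$

*Step 3: the second moment.* Let $f(g')=\lambda\mathbb P(B\mid g')$, so that $0\le f\le1$ and $\mathbb Ef\le\gamma$. Since $B$ depends only on $g'$ and the seed, we have $X_1\le\mathbb E[f(g')\mid g]$. With $q=1+\beta^2$, inequality (3) gives $\|X_1\|_2\le\gamma^{1/q}$. Also $X_2\le2\gamma\le2\gamma^{1/q}$. Now

$$\frac2q=1+\frac{\sigma^2}{2+\sigma^2}\ge1+\frac{\epsilon^2}{6\ln(1/\epsilon)},$$

so the hypothesis on $\gamma$ yields

$$\mathbb EX^2\le9\gamma^{2/q}\le9\epsilon^5\gamma.\tag{5}$$

*Step 4: truncation.* Go through the users in the real order and cut off each item's allocation once its total reaches $\epsilon^3$. This respects the budget and produces coverage $x^*_{ui}=\min\{\tilde x_{ui},\epsilon^3\}$. For $x\ge0$ and $h>0$,

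$$\min\{x,h\}\ge x-\frac{x^2}{4h}.\tag{6}$$

Combining (4), (5) and (6), we obtain $\mathbb Ex^*_{ui}\ge(1-\epsilon-\frac94\epsilon^2)\gamma\ge(1-2\epsilon)\gamma$. ∎

**Lemma 3 (Comparison).** *Fix an order and positive weights $w$. Let $x$ be the coverage of water-filling with budget $b$ and cap $\kappa$. Let $x^*$ be the coverage of any schedule $y^*$ with budget $b$. Then*

$$\sum_ew_ex_e\ge\sum_ew_e\left(x^*_e-\frac{(x^*_e)^2}{2\kappa}\right).$$

*Proof.* First-order optimality at user $v$ gives

$$\sum_iW_{vi}(1-x_{vi}/\kappa)(y_{vi}-y^*_{vi})\ge0.$$

Sum over $v$ and expand $W_{vi}$ to get

$$\sum_{(u,i)\in E}w_{ui}\sum_{v\in\mathcal N(i),\ v\preceq u}(1-x_{vi}/\kappa)(y_{vi}-y^*_{vi})\ge0.\tag{7}$$

Fix $(u,i)$, and abbreviate $x=x_{ui}$ and $x^*=x^*_{ui}$. The sum $\sum_{v\preceq u}(1-x_{vi}/\kappa)y_{vi}$ is a right-endpoint Riemann sum of a decreasing function on $[0,x]$, so it is at most $x-x^2/(2\kappa)$. Since $x_{vi}\le x$ for $v\preceq u$, we also have $\sum_{v\preceq u}(1-x_{vi}/\kappa)y^*_{vi}\ge(1-x/\kappa)x^*$. The inner sum in (7) is therefore at most

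$$x-x^*+\frac{2xx^*-x^2}{2\kappa}\le x-x^*+\frac{(x^*)^2}{2\kappa}.$$

Substituting this into (7) proves the lemma. ∎

*Proof of Theorem 2.* The claim is trivial for $r=1$, so let $r\ge2$. Write $\gamma^*=\gamma^*(G,r)$. By Theorem 4, $\gamma^*\le2r/d^*(G)$, so Lemma 2 applies to every online algorithm.

*Weighted coverage.* Take an algorithm with ratio $\gamma$. Scale its schedule from Lemma 2 by the factor

$$\frac b{(1+\epsilon)r}\in\left[1-\frac1r-2\epsilon,\ 1\right].$$

The result has budget $b$ and coverage at most $\epsilon^3=\epsilon\kappa$. For any fixed positive probability vector $w$, Lemma 3 shows that water-filling on a random order satisfies

$$\mathbb E\langle w,x\rangle\ge(1-\epsilon/2)(1-1/r-2\epsilon)(1-2\epsilon)\gamma.$$

Taking the supremum over algorithms gives

$$\mathbb E\langle w,x\rangle\ge\left(1-\frac1r-\frac92\epsilon\right)\gamma^*.\tag{8}$$

*Coverage of each edge.* Let $\Phi_j=\sum_e\exp(-\sum_{l\le j}x^l_e)$, so that $\Phi_0=|E|$. Since $e^{-x}\le1-(1-\kappa/2)x$ on $[0,\kappa]$,

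$$\Phi_j\le\Phi_{j-1}\exp\big(-(1-\kappa/2)\langle w^j,x^j\rangle\big).$$

Thus every edge $e$ satisfies

$$\sum_{j\le T}x^j_e\ge-\ln\Phi_T\ge(1-\kappa/2)\sum_{j\le T}\langle w^j,x^j\rangle-\ln|E|.$$

The $j$th simulated order is independent of $w^j$, so (8) applies to each term. The coverage $x$ in the real run has the law of $x^j$ for a uniformly chosen $j$. Moreover, $\ln|E|/T\le\epsilon r/(4d^*(G))\le\epsilon\gamma^*$ by Theorem 1(a). Hence

$$\mathbb Ex_e\ge\left(1-\frac1r-\frac{11}2\epsilon-\frac{\epsilon^2}2\right)\gamma^*\qquad\text{for all }e\in E.\tag{9}$$

*Rounding and exploitation.* Condition on $w$ and the real order, which together determine the schedule. The sets $S_v$ are then independent, and each has at most $b$ items.

Fix $u$. For $i\in I^*(u)$, let $A_i$ be the event that $i\in S_v$ for some $v\preceq u$. Then

$$\mathbb P(A_i)\ge1-e^{-x_{ui}}\ge(1-\kappa/2)x_{ui}.$$

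For $j\in I^*(u)\setminus\{i\}$, independence and (2) give

$$\mathbb P(A_i\cap A_j)\le\sum_{v,v'\preceq u}\mathbb P(i\in S_v,\ j\in S_{v'})\le x_{ui}x_{uj}\le\kappa x_{ui}.$$

Suppose $A_i$ occurs but $u$ is not shown $i$. Then at least $k$ of her neighbors ranked above $i$ were explored earlier, and they all lie in $I^*(u)$. By Markov's inequality, this has probability at most $(r-1)\kappa x_{ui}/k\le\epsilon x_{ui}$.

So $u$ is shown $i$ with conditional probability at least $(1-\epsilon-\epsilon^2/2)x_{ui}$. By (9), the unconditional probability is at least $(1-1/r-7\epsilon)\gamma^*$. Multiply by $V(i)$ and sum over $i\in I^*(u)$. ∎

### 7.4. Performance Analysis: Infinite-Horizon Setting

*Proof of Theorem 3.* Consider a visit by $u$ at time $t>\tau$. For $c\in\mathcal N(u)$, let $K_c$ and $n_c$ count the class-$c$ arrivals in $[0,t-\tau]$ and $(t-\tau,t]$, respectively. These are independent Poisson variables, and they determine the live values.

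Let $\omega_c$ be the fraction of $R^*$ contributed by class $c$. If no neighboring item is live, put $\omega_c=0$. Otherwise $\sum_c\omega_c=1$.

*Step 1: the chance of exploration.* The times at which class $c$ is selected by its owner form a Poisson process of rate $p=\frac12\min\{1,r/d\}$, independent of all item arrivals. Let $Q\sim\mathrm{Poisson}(p\tau)$ count these selections in $(t-\tau,t)$.

Given $Q$ and all the item counts, with $n_c=n\ge1$, the selections and the $n$ arrivals are interleaved uniformly. The gap following any specified arrival contains no selection with probability

$$\binom{Q+n-1}{n-1}\Big/\binom{Q+n}{n}=\frac n{Q+n}.$$

Thus, given the item counts, each live item of class $c$ has been explored with probability at least

$$\mathbb E\frac Q{Q+n}=p\tau\,\mathbb E\frac1{Q+1+n}\ge\frac{p\tau}{p\tau+1+n}=:\psi(n).$$

On tails, $u$ receives every explored item among her best $r$. Hence

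$$\mathbb E_{u,t}\left[R^{\mathrm{NIExp}}/R^*\right]\ge\mathbb P(R^*=0)+\frac12\sum_c\mathbb E[\omega_c\psi(n_c)].\tag{10}$$

*Step 2: valuable classes are not too crowded.* Fix $c$ and the live items of all other classes. Let $\omega(A)$ be the share of class $c$ when its live items have index set $A$.

This function is monotone: adding an item of class $c$ cannot decrease that class's contribution to $R^*$ or increase the contribution of the others. It is also subadditive on disjoint sets. Indeed, an item of $A$ that is among the best $r$ for $A\cup A'$ remains so when $A'$ is deleted, while $R^*$ does not increase.

Let $a(n)=\mathbb E[\omega_c\mid n_c=n]$. Let $\eta_t$ be the total variation distance between $K_c$ and $K_c+1$. By unimodality of the Poisson law, $\eta_t=\max_j\mathbb P(K_c=j)$, which tends to zero as $t\to\infty$.

For $m\ge1$, cover $\{K_c+1,\dots,K_c+n\}$ by $\lceil n/m\rceil$ consecutive blocks of length $m$. Each block is a shift of $\{K_c+1,\dots,K_c+m\}$ by less than $n$. Monotonicity and subadditivity give

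$$a(n)\le(n/m+1)\,a(m)+n^2\eta_t.$$

Put $h=1+\tau$ and multiply by $n\min\{m,h\}$ to obtain

$$\min\{m,h\}\,n\,a(n)\le n(n+h)\,a(m)+hn^3\eta_t.$$

This also holds for $m=0$. Average it over independent $n,m\sim\mathrm{Poisson}(\tau)$. We have $\mathbb E[n(n+h)]=2\tau h$, and (6) gives $\mathbb E\min\{m,h\}\ge3\tau/4$. Therefore

$$\mathbb E[n_c\omega_c]\le\frac83h\,\mathbb E[\omega_c]+O(\eta_t),\tag{11}$$

where the implied constant depends only on $\tau$.

*Step 3: conclusion.* The function $\psi$ is convex and decreasing. Bound it below by its tangent at $8h/3$ and apply (11). This gives $\mathbb E[\omega_c\psi(n_c)]\ge\psi(8h/3)\,\mathbb E[\omega_c]-O(\eta_t)$, uniformly in $V$. Substitute into (10), use $\sum_c\mathbb E[\omega_c]=\mathbb P(R^*>0)$, and let $t\to\infty$:

$$\gamma^{\mathrm{NIExp}}_\infty(G,r)\ge\frac12\psi(8h/3)\ge\frac{3p\tau}{22h}\ge\frac\tau{15(1+\tau)}\min\{1,r/d\}.\qquad∎$$

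## References

Banerjee, S., S. Sanghavi, S. Shakkottai. 2016. Online collaborative filtering on graphs. *Operations Research* 64(3) 756–769. arXiv:1411.2057.

Devanur, N. R., K. Jain. 2012. Online matching with concave returns. *Proc. STOC*.

Ferguson, T. S. 1989. Who solved the secretary problem? *Statistical Science* 4(3) 282–289.

Freund, Y., R. E. Schapire. 1999. Adaptive game playing using multiplicative weights. *Games and Economic Behavior* 29 79–103.

Gandhi, R., S. Khuller, S. Parthasarathy, A. Srinivasan. 2006. Dependent rounding and its applications to approximation algorithms. *Journal of the ACM* 53(3) 324–360.

Gravin, N., E. Sun, Z. G. Tang. 2022. Online ordinal problems: Optimality of comparison-based algorithms and their cardinal complexity. arXiv:2204.01418.

Kalyanasundaram, B., K. R. Pruhs. 2000. An optimal deterministic algorithm for online b-matching. *Theoretical Computer Science* 233 319–325.

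Karzand, M., G. Bresler. 2025. Optimal sequential recommendations: Exploiting user and item structure. arXiv:2504.19476.

Nelson, E. 1973. The free Markoff field. *Journal of Functional Analysis* 12 211–227.

Pal, S., A. S. Suggala, K. Shanmugam, P. Jain. 2023. Blocked collaborative bandits: Online collaborative filtering with per-item budget constraints. arXiv:2311.03376.

Papadimitriou, C., T. Pollner, A. Saberi, D. Wajc. 2021. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. *Proc. EC*.

Srinivasan, A. 2001. Distributions on level-sets with applications to approximation algorithms. *Proc. FOCS*.

## Appendix. Converse Results

### A.1. Upper Bound for Every Graph

*Proof of Theorem 4.* Let $\mathcal A$ have ratio $\gamma$, and let $S$ be a nonempty set of items. By Lemma 1, the all-zero run displays at least $\gamma|S|$ distinct items of $S$ in expectation. It can display at most $r|\mathcal N(S)|$. Hence $\gamma\le r/\rho(G)$.

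If $d^*(G)\ge2$, then $\rho(G)>d^*(G)-1\ge d^*(G)/2$. Together with $\gamma^*\le1$, which also handles $d^*(G)=1$, this gives the stated upper bound. The lower bound follows from Theorem 1(a). ∎

### A.2. Upper Bounds with Sharp Constants

*Proof of Theorem 5(a).* The bound is trivial for $N=1$, so let $N\ge2$. Draw $\Theta$ with density $\vartheta^{-2}$ on $(1,\infty)$. Given $\Theta$, let $\xi_1,\dots,\xi_N$ be independent and uniform on $(0,\Theta)$. Set $V(i)=\xi_i^K$, where $K$ will tend to infinity.

Let $\zeta<1$ be the ratio of the second largest $\xi_i$ to the largest. For every algorithm $\mathcal A$ and user $u$,

$$\frac{R^{\mathcal A}(u)}{R^*(u)}\le\mathbf 1\{u\text{ is shown the best item}\}+r\zeta^K.$$

Let $D$ be the number of users shown the best item. Averaging over users and values gives

$$\gamma^{\mathcal A}(K_{n,N},r)\le\frac{\mathbb ED}n+r\,\mathbb E\zeta^K.\tag{12}$$

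To bound $\mathbb ED$, fix the arrival order and the algorithm's seed. Let $J_t$ be the number of items explored before step $t$. Let $e_t\in\{0,1\}$ indicate that the best of these items is shown at step $t$, with $e_t=0$ if $J_t=0$.

Condition on a history with $J_t=J\ge1$ and largest observed $\xi$-value $\mu$. Put $\bar\mu=\max\{1,\mu\}$. The algorithm's choices depend only on observed values. So the posterior density of $\Theta$ is $(J+1)\bar\mu^{J+1}\vartheta^{-J-2}$ on $(\bar\mu,\infty)$, and given $\Theta$ the unobserved $\xi_i$ remain independent and uniform. The best explored item is thus the best overall with conditional probability

$$\int_{\bar\mu}^\infty\left(\frac\mu\vartheta\right)^{N-J}(J+1)\bar\mu^{J+1}\vartheta^{-J-2}\,d\vartheta\le\frac{J+1}{N+1}.$$

The best item is shown as a new item at most once, and $e_t$ is determined by the history. Hence

$$\mathbb ED\le1+\frac1{N+1}\,\mathbb E\sum_{t=1}^ne_t(J_t+1).$$

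Consider any run, and let $h=\sum_te_t$. A step with $e_t=1$ explores at most $r-1$ new items, and any other step explores at most $r$. At the $\ell$th step with $e_t=1$, we therefore have $J_t\le r(n-h)+(r-1)(\ell-1)$. Summing over $\ell$,

$$\sum_te_tJ_t\le rh(n-h)+\frac{(r-1)h^2}2=rnh-\frac{(r+1)h^2}2\le\frac{r^2n^2}{2(r+1)}.$$

It follows that

$$\mathbb ED\le1+\frac nN+\frac{r^2n^2}{2(r+1)N}$$

for every $K$. Substitute into (12) and let $K\to\infty$. By dominated convergence, $\mathbb E\zeta^K\to0$. ∎

*Proof of Theorem 5(b).* Assigning item $i$ to $v_i$ gives makespan one. For an algorithm with ratio $\gamma$, Lemma 1 gives

$$\gamma\le\mathbb P(v_i\text{ arrives before }u)+\mathbb P(F_i=u)=\frac12+\mathbb P(F_i=u).$$

Average over $i$ and use $\sum_i\mathbb P(F_i=u)\le r$. ∎
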